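# The Bandwidth Cost of Consistency in Multi-Channel Sensor Scheduling with Packet Length Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of $n$ linear processes over $m$ lossless channels. A packet occupies several consecutive slots, an interrupted packet is discarded, and exactly $m$ sensors transmit in each slot. A schedule is consistent if it never interrupts a packet. With one channel, consistency at most doubles the optimal average estimation error. We show that whenever $2\le m<n$, it can increase the error by an arbitrarily large factor. This remains true if the consistent scheduler is given any number $M$ of channels with $m\le M<\min\{n,\lfloor 3m/2\rfloor\}$. Conversely, for all processes and packet lengths, consistent schedules on $\min\{n,Cm\}$ channels match the optimal cost on $m$ channels, where $C$ is a large absolute constant. The worst-case number of additional channels needed for consistency is therefore $\Theta(m)$.

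*Keywords:* Sensor scheduling, packet length, consistency, resource augmentation.

## 1. INTRODUCTION

When sensors share a wireless medium, a scheduler decides which of them report to the remote estimator in each slot. Optimal schedules for one-slot packets were studied by Shi and Zhang (2012) and Han et al. (2017). Wu et al. (2017) allowed each sensor its own packet length; see also Wu et al. (2018). One of their structural conclusions is *consistency*: an optimal scheduler finishes every transmission that it starts. The argument in Wu et al. (2017) concerns two sensors and one channel. That paper says that its structural results extend to $n$ sensors and $m$ channels, and spells out the extension for the threshold structure. Recent work on updates of unequal length also takes uninterrupted transmission as a model assumption (Mukherjee et al., 2026).

Consistency looks harmless, since an interrupted packet delivers nothing. However, such a packet lets a channel pause, and pauses are known to help in other settings. Sun et al. (2017) showed that waiting can reduce the age of information of a single source with random delays. Graham (1966) showed that greedy scheduling without idle time loses at most a factor $2-1/m$ in makespan. Recurring jobs with different lengths and hard deadlines were studied by Feinberg and Curry (2005) and, on parallel machines, by Bar-Noy et al. (2005). To our knowledge, no earlier work bounds the bandwidth needed to compensate for consistency.

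We measure this bandwidth in the way that extra machines are used to measure the value of job migration (Kalyanasundaram and Pruhs, 2001; Megow and Zondervan, 2026). We work with the transition law of Wu et al. (2017) and make two contributions.

1) We prove that consistency can lose an unbounded factor whenever $2\le m<n$. Moreover, for every $m\ge2$ there are systems of $n=\lfloor3m/2\rfloor$ scalar processes for which consistent scheduling on $n-1$ channels is arbitrarily worse than unrestricted scheduling on $m$ channels.

2) We prove that this lower bound has the right order. Consistent scheduling on $O(m)$ channels matches the $m$-channel optimum with no loss in cost. The constant does not depend on the number of sensors, their dynamics or their packet lengths.

Section 2 gives the model and Section 3 the results. Section 4 works out a small example, and Section 5 concludes. The two main proofs are in the Appendix.

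*Notation:* Intervals are sets of consecutive integer slots. The length of $I$ is $|I|$, and $\operatorname{avg}_I F=|I|^{-1}\sum_{s\in I}F(s)$.

## 2. SYSTEM SETUP AND PROBLEM FORMULATION

For $i=1,\dots,n$, let
$$x^{(i)}_{k+1}=A_ix^{(i)}_k+w^{(i)}_k,\qquad z^{(i)}_k=C_ix^{(i)}_k+v^{(i)}_k .$$
The noises are independent, white and Gaussian, with covariances $Q_i\succeq0$ and $R_i\succ0$. We assume that $(A_i,\sqrt{Q_i})$ is stabilizable and $(A_i,C_i)$ is detectable. Sensor $i$ runs a steady-state Kalman filter with error covariance $\overline P^{(i)}$. If the latest estimate received from it is $\tau$ slots old, the remote mean square error is
$$f_i(\tau)=\operatorname{Tr}h_i^\tau(\overline P^{(i)}),\qquad h_i(X)=A_iXA_i^T+Q_i .$$

**Lemma 2.1** (Shi and Zhang, 2012, Lemma 3.1). *Each $f_i$ is nondecreasing.*

A *schedule on $m$ channels* selects exactly $m$ distinct sensors in every slot, possibly at random. A selected sensor with no unfinished packet starts a packet containing its current estimate. The packet is *complete* if the sensor is selected for $d_i$ consecutive slots from its start. Otherwise it is *aborted* and its progress is lost. This is transition law (2) of Wu et al. (2017), applied to each sensor. A schedule is *consistent* if it aborts no packet.

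Let $\tau_k^{(i)}$ be $k$ minus the starting time of the last packet of sensor $i$ completed by time $k$, with $\tau_0^{(i)}=d_i$. The cost of a schedule $\theta$ is
$$J(\theta)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k=0}^{T-1}\sum_{i=1}^nf_i(\tau_k^{(i)}).$$
Write $J^*(m)$ for its infimum over schedules on $m$ channels, and $J^c(m)$ for the infimum over consistent ones.

**Problem 2.2.** *How large must $M\ge m$ be for $J^c(M)/J^*(m)$ to be bounded over all systems?*

## 3. MAIN RESULTS

### 3.1 Formulation in Terms of Waits

Sensor $i$ is *on* in slot $t$ if $t$ belongs to one of its complete packets. Otherwise it is *waiting*, even if it is sending a packet that will be aborted. A *wait* is a maximal interval of waiting slots. Put $y_i(t)=0$ if $i$ is on, and $y_i(t)=y$ if $t$ is the $y$-th slot of a wait. Define
$$b_i=\frac1{d_i}\sum_{\tau=d_i}^{2d_i-1}f_i(\tau),\qquad g_i(0)=0,\qquad g_i(y)=f_i(2d_i+y-1)-b_i\quad(y\ge1).$$
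By Lemma 2.1, $g_i$ is nonnegative and nondecreasing. Let $b=\sum_ib_i$ and $G_T=\sum_i\sum_{t<T}g_i(y_i(t))$.

**Lemma 3.1.** $J(\theta)=b+\limsup_{T\to\infty}\mathbb E[G_T]/T$.

**Proof:** The packets of sensor $i$ delivered by time $t+d_i$ are its complete packets that start by time $t$. Hence
$$\tau^{(i)}_{t+d_i}=\begin{cases}d_i+r-1,&\text{if $t$ is the $r$-th slot of a complete packet},\\ 2d_i+y_i(t)-1,&\text{if $i$ is waiting in slot $t$.}\end{cases}\tag{1}$$
A complete packet thus accounts for cost $d_ib_i$, and a waiting slot for $b_i+g_i(y_i(t))$. The cost of the first $T$ slots lies between $Tb+G_{T-\max_id_i}-O(1)$ and $Tb+G_T+O(1)$, with constants independent of the schedule. ∎

### 3.2 The Cost of Consistency

For comparison, we begin with one channel. Nothing below relies on the consistency theorem of Wu et al. (2017).

**Proposition 3.2.** *For every system, $J^c(1)\le2J^*(1)$.*

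**Proof:** Consider a maximal interval in which no sensor is on. Let $i$ own the preceding complete packet, with $i=1$ if there is none. Fill the interval from the left with as many packets of $i$ as fit. Delete the remaining slots, of which there are fewer than $d_i$.

Doing this everywhere gives a consistent schedule, and no $y_j$ increases at a retained slot. The first $T$ new slots come from the first $2T+O(1)$ old slots. Now apply Lemma 3.1. ∎

With two channels, a wasted slot cannot be deleted while the other channel is in the middle of a packet. For example, let sensors $\alpha,\beta,\gamma$ have packet lengths $2L,7L,7L$. Table 1 shows a pattern of period $12L$. After an initial transient, every wait of $\alpha$ has length $L$, and every wait of $\beta$ or $\gamma$ has length $5L$.

**Table 1.** Time is in units of $L$. A star marks an aborted packet.

| Time | [0,1) | [1,3) | [3,4) | [4,6) | [6,7) | [7,9) | [9,10) | [10,12) |
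|---|---|---|---|---|---|---|---|---|
| Channel 1 | γ | γ | γ | γ | γ | α | γ\* | α |
| Channel 2 | β | α | β\* | α | β | β | β | β |

A consistent schedule needs three channels to come close to these waits. We show that copies of this triple at widely separated scales cannot help one another, which gives the lower bound.

**Theorem 3.3.** Lower bound. *Let $2\le m\le M<\min\{n,\lfloor3m/2\rfloor\}$, let $a>1$, and let $\sigma$ be a positive integer. There are $n$ scalar processes with $A_i=a$, $C_i=1$ and $Q_i=R_i>0$, whose packet lengths are at most $\overline D=40nm\sigma\,1000^{m/2}$, such that*
$$\frac{J^c(M)}{J^*(m)}\ \ge\ \frac{(a^2-1)\,a^{2\sigma}}{2n\overline D}.$$
*In particular, the ratio tends to infinity exponentially fast as $\sigma\to\infty$.*

**Proof:** See Appendix A.1. ∎

**Corollary 3.4.** *For fixed $m\le n$, the ratio $J^c(m)/J^*(m)$ is bounded over all systems if and only if $m=1$ or $m=n$.*

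**Proof:** Use Proposition 3.2 and Theorem 3.3 with $M=m$. For $m=n$ there is only one schedule. ∎

**Remark 3.5.** The loss occurs in steady state. The proof shows that on $M$ channels, every interval of a fixed length contains either part of an aborted packet or a very costly wait. Staggering the channels initially, or aborting packets with vanishing frequency, does not avoid it.

The construction uses about $m/2$ scales. A system may have arbitrarily many scales, so it is not evident that any number of channels depending only on $m$ suffices. The next theorem shows that linearly many do.

**Theorem 3.6.** Upper bound. *For every system, every $m\le n$, and every $M$ with $\min\{n,10^7m\}\le M\le n$,*
$$J^c(M)\le J^*(m).$$

**Proof:** See Appendix A.2. ∎

**Remark 3.7.** The proof uses only that each $f_i$ is nonnegative and nondecreasing, so it covers all such age penalties. It is an existence proof, and the constant has not been optimized.

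## 4. NUMERICAL EXAMPLES

The unbounded loss already occurs with short packets and equal noise levels. Take $n=3$, $m=2$, $C_i=Q_i=R_i=1$, and, for $a>1$,
$$(d_\alpha,d_\beta,d_\gamma)=(2,7,7),\qquad A_\alpha=a^9,\qquad A_\beta=A_\gamma=a^2 .$$

For any scalar process with $A_i>1$, $C_i=1$ and $Q_i=R_i$, the prior variance is at least $Q_i$. Thus $Q_i/2\le\overline P^{(i)}\le Q_i$, and
$$\tfrac12Q_iA_i^{2\tau}\le f_i(\tau)\le\frac{A_i^2}{A_i^2-1}\,Q_iA_i^{2\tau}.\tag{2}$$
Table 1 with $L=1$ has waits $1,5,5$ and, by (1), peak ages $4,18,18$. Hence $J^*(2)\le3a^{76}/(a^4-1)$.

Suppose that a consistent schedule has $y_\alpha\le1$ and $y_\beta,y_\gamma\le5$ on 19 consecutive slots. These slots contain a complete packet of $\gamma$, during which exactly one of $\alpha,\beta$ waits in each slot. The packet meets at most one wait of $\beta$. Its seven slots must therefore split as $1+5+1$, with $\alpha$ waiting in the first and last. Then $\alpha$ is on for exactly five consecutive slots, which is impossible with packets of length two.

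So every 19 slots contain a violation of these limits, which costs at least $a^{76}/2$ by (1) and (2). Therefore
$$\frac{J^c(2)}{J^*(2)}\ge\frac{a^4-1}{114}.$$

## 5. CONCLUSION

Consistency does not extend to $2\le m<n$, even approximately. The least number of channels that keeps consistent scheduling within a bounded factor of the $m$-channel optimum, over all systems, lies between $\lfloor3m/2\rfloor$ and $10^7m$. At the upper value there is no loss at all. The two constants are far apart, and determining the sharp one remains open.

## REFERENCES

Bar-Noy, A., Ladner, R.E., Tamir, T., and VanDeGrift, T. (2005). Windows scheduling of arbitrary length jobs on parallel machines. *Proc. ACM SPAA*, 56–65.

Feinberg, E.A. and Curry, M.T. (2005). Generalized pinwheel problem. *Mathematical Methods of Operations Research*, 62(1), 99–122.

Graham, R.L. (1966). Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9), 1563–1581.

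Han, D., Wu, J., Zhang, H., and Shi, L. (2017). Optimal sensor scheduling for multiple linear dynamical systems. *Automatica*, 75, 260–270.

Holte, R., Mok, A., Rosier, L., Tulchinsky, I., and Varvel, D. (1989). The pinwheel: a real-time scheduling problem. *Proc. 22nd HICSS*, 693–702.

Kalyanasundaram, B. and Pruhs, K. (2001). Eliminating migration in multi-processor scheduling. *Journal of Algorithms*, 38(1), 2–24.

Megow, N. and Zondervan, B. (2026). The power of migration on identical machines is two. arXiv:2611.12034.

Mukherjee, A., Kuri, J., and Singh, C. (2026). Lagrange index based scheduling for minimizing age of updates from heterogeneous sources. arXiv:2604.18077.

Shi, L. and Zhang, H. (2012). Scheduling two Gauss–Markov systems: an optimal solution for remote state estimation under bandwidth constraint. *IEEE Transactions on Signal Processing*, 60(4), 2038–2042.

Sun, Y., Uysal-Biyikoglu, E., Yates, R.D., Koksal, C.E., and Shroff, N.B. (2017). Update or wait: how to keep your data fresh. *IEEE Transactions on Information Theory*, 63(11), 7492–7508.

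Wu, S., Ren, X., Dey, S., and Shi, L. (2017). Optimal scheduling of multiple sensors with packet length constraint. *IFAC-PapersOnLine*, 50(1), 14430–14435. arXiv:1611.08055.

Wu, S., Ren, X., Dey, S., and Shi, L. (2018). Optimal scheduling of multiple sensors over shared channels with packet transmission constraint. *Automatica*, 96, 22–31.

## Appendix A. PROOFS

### A.1 Proof of Theorem 3.3

**The system.** Put $K=M-m+1\le\lfloor m/2\rfloor$ and $L_k=m\sigma\,1000^k$. The *core* sensors are arranged in levels, and each has an *allowance* $\omega_i$.

- Level $0$ has $m-2K$ sensors, with packet length $2L_0$ and allowance $0$.
- For $1\le k\le K$, level $k$ has three sensors $\alpha,\beta,\gamma$, with packet lengths $2L_k,7L_k,7L_k$ and allowances $L_k,5L_k,5L_k$.

There are $m+K=M+1$ core sensors. For these, set $Q_i=a^{-2(2d_i+\omega_i-1)}$. The remaining $r=n-M-1$ *extra* sensors have packet length $D=20(2r+1)L_K\le\overline D$. Their noise levels are chosen below.

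**A schedule on $m$ channels.** Give each level-0 sensor its own channel. Run Table 1 on two channels for each other level. After a transient, no wait exceeds its allowance. By (1) and (2), each core sensor then costs at most $c=a^2/(a^2-1)$ per slot.

If $r>0$, use a schedule of long period $T$. In its first $rD$ slots, serve the extra sensors in turn, together with any $m-1$ core sensors. Run the pattern above in the remaining slots. The core incurs an additional cost per period that is bounded independently of $T$. Choose $T$ so that this adds at most $1/2$ to the average.

The cost of an extra sensor is now finite and proportional to its $Q_i$. Choose these $Q_i$ so that the extra sensors cost at most $1/2$ in total. Since $c>1$, we obtain in either case
$$J^*(m)\le cn.\tag{A.1}$$

**The obstruction.** Call an interval *regular* if no wait of any core sensor $i$ has more than $\omega_i+\sigma$ slots in it. Subintervals of a regular interval are regular. We repeatedly use the fact that an interval of length at most $d_i$ meets at most one wait of sensor $i$.

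**Lemma A.1.** *For $0\le k\le K$, there is no regular interval of length $20L_k$ on which the number of waiting sensors of levels $0,\dots,k$ is a positive constant.*

**Proof:** We use induction on $k$. For $k=0$, each sensor waits in at most $\sigma$ of the first $2L_0$ slots. Since $m\sigma<2L_0$, some slot has no waiting sensor.

Let $k\ge1$ and $L=L_k$, so that $\sigma\le0.001L$. Suppose that the count equals $v\ge1$ throughout a regular interval of length $20L$. Because $7L+5.001L+7L<20L$, the interval contains a complete packet $Z$ of the level-$k$ sensor $\gamma$.

Inside $Z$, sensor $\alpha$ changes between on and waiting at most eight times, and $\beta$ at most twice. These changes cut $Z$ into at most 11 pieces. Call a slot of $Z$ *bad* if the number of waiting sensors among $\alpha,\beta$ differs from $v$. On a piece of bad slots, the count for the lower levels is a positive constant. By induction, that piece is shorter than $20L_{k-1}=0.02L$. Hence
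$$Z\text{ has fewer than }0.22L\text{ bad slots.}\tag{A.2}$$

Sensor $\alpha$ is on in at least $0.999L$ of the first $2L$ slots of $Z$. If $v\ge2$, all those slots are bad. Thus $v=1$, and a slot is bad exactly when $\alpha,\beta$ are both on or both waiting.

The waiting slots of $\beta$ in $Z$ form an interval $E$, possibly empty, with $|E|\le5.001L$. Write $Z$ as consecutive intervals $Z^-,E,Z^+$. Any $1.221L$ consecutive slots of $Z$ include at least $0.22L$ in which $\alpha$ is on. By (A.2), $|Z^\pm|<1.221L$. It follows that
$$|E|>4.558L,\qquad|Z^\pm|>0.778L .$$

Each of $Z^-$ and $Z^+$ therefore has a slot that is not bad, and $\alpha$ waits in both of these slots. Between them, the number of slots in which $\alpha$ is on is a multiple of $2L$. By (A.2), this number differs from $|E|$ by less than $0.22L$. It thus lies strictly between $4L$ and $6L$, a contradiction. ∎

Now take a consistent schedule on $M$ channels, so that exactly $M$ sensors are on in each slot. In any $D$ consecutive slots, each extra sensor changes state at most twice. Some subinterval of length $20L_K$ contains no such change. On it, the number of waiting core sensors is constant. It is positive because there are $M+1$ core sensors.

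By Lemma A.1, this subinterval has a slot $t$ with $y_i(t)\ge\omega_i+\sigma+1$ for some core sensor $i$. By (1) and (2), $f_i(\tau^{(i)}_{t+d_i})\ge a^{2\sigma+2}/2$. This holds in every interval of $D$ slots of every realization, so $J^c(M)\ge a^{2\sigma+2}/(2D)$. Combining this with (A.1) proves the theorem. ∎

### A.2 Proof of Theorem 3.6

If $M=n$, then $J^c(M)=b\le J^*(m)$. Assume therefore that $M\ge10^7m$.

We first show that it suffices to give the sensors padded reservations with small overlap. We then place reservations periodically, rounding periods to powers of a fixed base as in pinwheel scheduling (Holte et al., 1989; Bar-Noy et al., 2005). Where too many reservations are nested, we lengthen the periods by imitating part of a nearly optimal schedule. These places turn out to be rare enough to cause no loss.

**Lemma A.2.** *Consider at least $M'$ sensors. Suppose that each sensor $i$ has pairwise disjoint intervals, called reservations, each of length at least $3d_i$. If each slot lies in at most $M'$ reservations, then some consistent schedule on $M'$ channels sends a complete packet of the owner inside every reservation.*

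**Proof:** Index the sensors by nondecreasing packet length. Each sensor has one of five modes. *Servers*, *fillers* and *donors* transmit, while *pending* and *silent* sensors do not. Initially, sensors $1,\dots,M'$ are fillers and the others are silent. We maintain three invariants:

- Exactly $M'$ sensors transmit.
- Donors are matched one-to-one with pending sensors, and each donor has a smaller index than its partner.
- Every filler has a smaller index than every donor and every silent sensor.

A sensor opens a *request* when one of its reservations begins, and closes it on becoming a server. A sensor is *free* if it has no partly sent packet. Before each slot, apply Rule 1 to each server that has just completed its packet. Then apply Rules 2–4 for as long as possible.

1. For a finished server $i$, let $j$ be the smallest index among $i$, the donors and the silent sensors. Make $j$ a filler. If $j\ne i$, make $i$ silent. If $j$ was a donor, make its partner a server.
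2. A free donor becomes silent, and its partner becomes a server.
3. A free filler with an open request becomes a server.
4. A silent sensor with an open request becomes pending. The filler of largest index becomes its donor.

Each rule preserves the invariants, and only free sensors stop transmitting. Each request triggers at most two applications of Rules 2–4, so the process before each slot terminates.

We check timing and feasibility together, by induction on time. Within $d_i-1$ slots of opening a request, sensor $i$ is free and becomes a server or pending. If it is pending, its donor has no longer a packet, so $i$ becomes a server within $d_i-1$ further slots. It then finishes inside its reservation.

Consequently, when Rule 4 is invoked, the requester, the servers and the pending sensors all have reservations containing the current slot. There are then at most $M'-1$ servers and donors together, so the required filler exists. ∎

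A *block* is an interval $[k\ell,(k+1)\ell)$ with $k$ an integer and $\ell$ a power of 8. Two blocks are nested or disjoint. Let $\ell_i$ be the power of 8 with $3d_i\le\ell_i<24d_i$. If sensor $i$ is given a period $q_i$, its *density* is $\ell_i/q_i$.

**Lemma A.3.** *Suppose that some sensors have periods $q_i$ that are powers of 8, with total density at most $1/32$. One can choose for each sensor a block of length $\ell_i$, repeated with period $q_i$, with the following property. If blocks of $i\ne j$ intersect and $q_i\le q_j$, then $q_i\le\ell_j$.*

**Proof:** For each period $q$, put $z_q=4\sum_{i:q_i=q}\ell_i\le q/8$. Sensors of period $q$ are placed in the *zones* $[q/2,q/2+z_q)+q\mathbb Z$. Process the sensors by increasing period, and within a period by decreasing $\ell_i$.

Consider a sensor with parameters $\ell,q$, and write $z=z_q\ge4\ell$. Its first zone contains $\lfloor z/\ell\rfloor\ge3z/(4\ell)$ candidate blocks. Earlier sensors of the same period exclude fewer than $z/(4\ell)$ of them.

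It remains to avoid the zones of periods $q'$ with $8\ell\le q'\le q/8$. Measure positions from $q/2$, which is a multiple of $q'$. These zones start at odd multiples of $q'/2$, and those starting before $0$ also end before $0$. At most $2z/q'$ of them start in $[0,z)$.

Each such zone meets a first block of length $\ell$, which starts at a positive multiple of $4\ell$, and at most $z_{q'}/\ell$ further blocks. Over all $q'$, the first blocks number at most $z/(4\ell)$. The further blocks number at most
$$\sum_{q'}\frac{2z}{q'}\cdot\frac{z_{q'}}{\ell}\le\frac{8z}{\ell}\cdot\frac1{32}=\frac z{4\ell}.$$
Fewer than $3z/(4\ell)$ candidates are excluded in total, so one remains. ∎

**Step 1: The reference schedule.** Fix $\varepsilon>0$. By Lemma 3.1, there are a power of 8, $T\ge2\sum_id_i$, and a realization of a schedule on $m$ channels with
$$G_T/T\le J^*(m)-b+\varepsilon.\tag{A.3}$$
From now on, "on" and $y_i$ refer to this realization.

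For an interval $I\subseteq[0,T)$, let $N_i(I)$ count the complete packets of $i$ contained in $I$. The starts of complete packets cut $I$ into at most $N_i(I)+2$ pieces. Hence, for $y\ge0$,
$$\#\{s\in I:y_i(s)\le y\}\le(N_i(I)+2)(d_i+y).\tag{A.4}$$
Let $p_i(I)$ be the power of 8, with possibly negative exponent, satisfying
$$\frac{|I|}{48(N_i(I)+2)}<p_i(I)\le\frac{|I|}{6(N_i(I)+2)}.\tag{A.5}$$
Write $N_i,p_i$ for the values at $I=[0,T)$. Since $\sum_id_iN_i\le mT$,
$$\sum_i\frac{\ell_i}{p_i}\le\frac{1152}T\sum_id_i(N_i+2)\le\lambda:=2304m .$$

Call $i$ *heavy* if $\ell_i>p_i/4096$, and *light* otherwise. There are $H\le4096\lambda$ heavy sensors. Each receives its own channel and never waits.

**Step 2: Reservations for the light sensors.** We use a recursive procedure. A *call* has a block $X$ of the new schedule, an interval $I$ of the reference schedule, a set $S$ of light sensors, and periods $q_i$ for $i\in S$. The root call has $X=I=[0,T)$, all light sensors, and $q_i=p_i$. Put $u=6\lambda$ in the root call and $u=1$ in every other call. A call does the following.

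1. List $S$ by nonincreasing period. Cut the list into consecutive groups of density at most $1/32$, with every group but the last having density above $1/64$. Apply Lemma A.3 to each group. The blocks of length $q_i$ in $X$ are the *windows* of $i$, and each now contains one reservation of length $\ell_i$.

2. Call a reservation of $j$ *deep* if it lies in reservations, made in this call, of sensors $i_1,\dots,i_u$ with
$$q_{i_2}\le\ell_{i_1},\quad\dots,\quad q_{i_u}\le\ell_{i_{u-1}},\quad q_j\le\ell_{i_u}.$$
The inclusion-maximal deep reservations are the *anchors*. If several coincide, treat only one as an anchor. Anchors are then disjoint.

3. For each anchor $Y$, with owner $j$, put $S_j=\{i\in S:q_i\le\ell_j\}$. Cancel the windows and reservations of $S_j$ inside $Y$. Choose $I'$ uniformly from the complete packets of $j$ contained in $I$. Make the call $(Y,I',S_j)$ with periods $\max\{q_i,p_i(I')\}$.

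Every call satisfies $|X|<24|I|$ and $4096\ell_i\le p_i\le q_i\le|X|$. If $j$ has a deep reservation, then
$$p_j(I)\le q_j\le\ell_{i_u}\le|X|/4096<|I|/96 .$$
By (A.5), $N_j(I)\ge1$, so $I'$ can be chosen.

All members of $S_j$ have shorter packets than $j$. Along a branch, the intervals $I$ of the non-root calls are therefore nested complete packets of distinct sensors. Thus a branch has at most $m$ non-root calls.

At the end, the surviving windows of each light sensor partition $[0,T)$. Each contains one surviving reservation of that sensor.

**Step 3: Overlap.** Fix a slot $t$ and a call with $t\in X$. Consider, in list order, the sensors whose reservations in this call contain $t$. Call one of them *inner* if the next belongs to the same group.

By Lemma A.3, if $i$ is inner, then $\ell_i$ is at least the period of every later sensor in this sequence. So the $(u+1)$-th inner sensor, if there is one, has a deep reservation at $t$. That reservation lies in an anchor, and the reservations of all later sensors at $t$ are cancelled. At most $u+1$ inner sensors therefore survive, together with at most one other sensor per group.

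The survivors lie in an initial segment of the list. This segment is $S\setminus S_j$ if $t$ is in an anchor of $j$, and $S$ otherwise. An initial segment of density $\lambda'$ meets at most $1+64\lambda'$ groups. The segments for the different calls containing $t$ are disjoint, and periods never decrease. Their densities thus sum to at most $\lambda$.

The number of surviving reservations containing $t$ is consequently at most
$$(6\lambda+2)+3m+64\lambda\le70\lambda+5m .$$
Since $4166\lambda+5m<10^7m$, this is at most $M-H$.

Repeat the reservations with period $T$. Apply Lemma A.2 to the $n-H$ light sensors with $M'=M-H$. Together with the heavy sensors, this gives a consistent schedule on $M$ channels. Denote its wait counters by $y_i'$.

**Step 4: Root anchors are rare.** Membership in a root reservation of $i$ fixes the base-8 digits of a slot in positions $\log_8\ell_i,\dots,\log_8p_i-1$. Along a chain $i_1,\dots,i_u,j$ as in Step 2, these sets of positions are disjoint. The fraction of slots reserved by the whole chain is thus the product of its densities.

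A set of $u$ sensors can be ordered into such a chain in at most one way. So the root anchors of $j$ cover a fraction of $[0,T)$ that is at most
$$\frac{\ell_j}{p_j}\cdot\frac{\lambda^u}{u!}\le\eta\,\frac{\ell_j}{p_j},\qquad\eta:=2^{-6\lambda},\tag{A.6}$$
where we used $u!\ge(u/e)^u$. All root anchors together cover a fraction at most $\eta\lambda\le1/2$.

**Step 5: The cost of short waits.** For each light sensor, write $g_i=g_i^-+g_i^+$, where $g_i^-(y)=g_i(\min\{y,2p_i\})$. Both parts are nonnegative and nondecreasing, and $g_i^+(2p_i)=0$.

By Step 4 and (A.5), at least $T/(2p_i)\ge3(N_i+2)$ root windows of $i$ survive in each period. Take every third of these windows along the infinite schedule. Each contains a complete packet of $i$.

If that packet starts at $s$, then $y_i'\le y$ throughout $[s,s+d_i+y)$. For $y\le2p_i$, this interval stays within the packet's window and the next $2p_i$ slots, so the chosen intervals are disjoint. The lower long-run frequency of $y_i'\le y$ is therefore at least $(N_i+2)(d_i+y)/T$. By (A.4), this is at least the frequency of $y_i\le y$ in $[0,T)$.

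The function $g_i^-$ is a nonnegative combination of the indicators $\mathbf 1\{\,\cdot>y\}$ with $0\le y<2p_i$. Hence
$$\limsup_{T'\to\infty}\operatorname{avg}_{[0,T')}g_i^-(y_i')\le\operatorname{avg}_{[0,T)}g_i^-(y_i).\tag{A.7}$$

**Step 6: The cost of long waits.** Let $\Gamma(s)=\sum_{i\text{ light}}g_i^+(y_i(s))$. Give a call the *weight* $|X|\operatorname{avg}_I\Gamma$, and let $W$ be the total weight of the non-root calls.

A new wait of $i$ lies within two consecutive surviving windows. If the larger has length $q$, the $g_i^+$-cost of the wait is at most $2q\,g_i^+(2q)$. Charge it to that window. Each window is charged at most twice, which amounts to at most $4g_i^+(2q)$ per slot.

If $q=p_i$, the charge is zero. Otherwise $q=p_i(I)\ge d_i$ for some non-root call whose block contains the window. By (A.4) and (A.5), at least half of the slots of $I$ have $y_i>2q$. Thus $g_i^+(2q)\le2\operatorname{avg}_Ig_i^+(y_i)$. Summing over windows and sensors gives
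$$\limsup_{T'\to\infty}\operatorname{avg}_{[0,T')}\sum_{i\text{ light}}g_i^+(y_i')\le8W/T.\tag{A.8}$$

It remains to bound $W$. Let $\kappa=3456$, and let $n_S(s)$ count the sensors of $S$ that are on at $s$. We claim that, given a call, the expected total weight of that call and its descendants is at most
$$|X|\operatorname{avg}_I\big[\Gamma\,(1+\kappa)^{n_S}\big].\tag{A.9}$$

We use induction on $|S|$. If $j$ owns an anchor, then $N_j(I)\ge1$. By (A.5), its anchors have total length at most
$$|X|\,\ell_j/q_j\le\kappa\,|X|\,d_jN_j(I)/|I| .$$
The packets from which $I'$ is chosen have $d_jN_j(I)$ slots in total. By the induction hypothesis, the proper descendants of the call have expected total weight at most
$$\frac{|X|}{|I|}\sum_{s\in I}\Gamma(s)\sum_{\substack{j\in S\\ j\text{ on at }s}}\kappa(1+\kappa)^{n_{S_j}(s)}.\tag{A.10}$$
Order the sensors in the inner sum by packet length. For the $r$-th one, $n_{S_j}(s)\le r-1$. The inner sum is therefore at most $(1+\kappa)^{n_S(s)}-1$. Adding the weight of the call itself proves (A.9).

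At the root, (A.6) improves (A.10) by the factor $\eta$. Since $n_S\le m$ and $1+\kappa<2^{12}$,
$$\mathbb E[W]\le\eta\,2^{12m}\sum_{s<T}\Gamma(s)\le\frac18\sum_{s<T}\Gamma(s).$$
Fix the random choices so that $W$ satisfies this bound. Steps 3–5 hold for every outcome of these choices.

Adding (A.7) over the light sensors to (A.8), Lemma 3.1 shows that the consistent schedule costs at most $b+G_T/T$. By (A.3), $J^c(M)\le J^*(m)+\varepsilon$. Since $\varepsilon>0$ was arbitrary, the theorem follows. ∎
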